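\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\req}[1]{Eq.\,(\ref{#1})}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the R\'enyi-Donsker-Varadhan Formula\\ and of Robustness Bounds for Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang extended the Donsker-Varadhan variational formula to R\'enyi divergences, and bounded risk-sensitive quantities over R\'enyi ambiguity sets. We prove their formula by computing one derivative and applying the monotone convergence theorem once. The argument gives both inequalities together. It is the same for every order $\alpha\neq0,1$ and every pair of probability measures, including singular pairs and pairs with infinite divergence. It needs no duality theorem, and neither H\"older's nor Jensen's inequality. Their robustness bounds for quantities with values in $[0,\infty]$ then follow by a substitution and a limit.
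\end{abstract}
\end{frontmatter}

\section{Introduction}

The probability of a rare event depends on the part of a model that data constrain least, namely its tails. The same is true of other risk-sensitive quantities of interest (QoIs), such as exponential moments. One task of uncertainty quantification (UQ) is therefore to turn a computation under a baseline model $P$ into a bound that holds under every plausible alternative $Q$. Atar, Chowdhary and Dupuis \cite{ACD} showed that the cost of this change of model is measured by the R\'enyi divergences $R_\alpha(Q\|P)$. Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang \cite{source} developed this into a method of stress testing, and proved a variational formula that underlies the bounds and shows that $R_\alpha$ is the optimal constant in them. This paper gives a short, self-contained proof of that formula.

\subsection{Variational Formulas and Risk-Sensitive UQ}

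Write $B(\Omega)$ for the bounded measurable real functions on a measurable space $(\Omega,\mathcal M)$. For $\alpha\in\mathbb R\setminus\{0,1\}$ and $g\in B(\Omega)$, put
\begin{equation}\label{eq:J}
J(g)=\frac1{\alpha-1}\log\left[\int e^{(\alpha-1)g}dQ\right]-\frac1\alpha\log\left[\int e^{\alpha g}dP\right].
\end{equation}
The R\'enyi-Donsker-Varadhan formula \cite[Theorem 5.4]{source} is
\begin{equation}\label{eq:goal}
R_\alpha(Q\|P)=\sup_{g\in B(\Omega)}J(g).
\end{equation}
We treat \req{eq:goal} as the main theorem, since the primary UQ bound of that paper \cite[Theorem 5.9]{source} follows from it. Both are proved here in their full generality.

When $\log(dQ/dP)$ exists and is bounded, it is the optimizer in \req{eq:goal}. The difficulty lies in the remaining situations. There the two terms of $J$ can diverge together, and the effect of a singular part depends on $\alpha$. Earlier arguments proceed in three ways.
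\begin{enumerate}
\item \emph{Separate cases.} In \cite[Appendix A]{source}, the bound $J\le R_\alpha$ is taken from the duality theorem of \cite{ACD}, and negative orders are removed by symmetry. The opposite bound is then proved in three cases: $\alpha>1$ with $Q\not\ll P$, $\alpha>1$ with $Q\ll P$, and $0<\alpha<1$. The last two each need a two-parameter truncation, an iterated limit and their own estimates. The later treatment \cite[Section 6.1]{BDKRW} keeps the three cases and proves $J\le R_\alpha$ by two different applications of H\"older's inequality.
\item \emph{Relative entropy.} One can first express $R_\alpha$ as an optimum of a combination of relative entropies \cite{Anantharam}, \cite[Theorem 30]{vEH}. Esposito, Gastpar and Issa \cite[Section 2.3]{EGI} present \req{eq:goal} for $\alpha>0$ as a consequence of that representation, which is itself a variational theorem requiring proof.
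\item \emph{Linearization and rescaling.} Berta, Fawzi and Tomamichel \cite[Lemma 3]{BFT} optimize a linear objective coordinate by coordinate, and then rescale the test function. They work in finite dimensions, with $\alpha>0$. Birrell, Katsoulakis and Pantazis \cite{BKP} rescale in the same way on general spaces. They start from the duality theorem for $f$-divergences, and assume $Q\ll P$ and a finite divergence.
\end{enumerate}

The third approach is the closest to ours, and we take from it the plan of linearizing and then rescaling. Truncation of the log-likelihood ratio is also a standard device \cite{DE,source}. The simplification comes from the way the two fit together. In logarithmic coordinates, the derivative of the linearized integrand has a sign that does not depend on $\alpha$. Hence the truncated log-likelihood ratio is the \emph{exact} maximizer of the linear objective over $|g|\le n$, for every order and every pair of measures. These maxima increase with $n$, so one monotone limit replaces all the estimates, and the two terms of $J$ never have to be controlled separately.

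\subsection{Outline of the Results}

Section \ref{sec:background} recalls the definitions. The results are as follows.
\begin{enumerate}
\item Section \ref{sec:formula} proves \req{eq:goal} (Theorem \ref{thm:DV}). The proof applies the one-variable Lemma \ref{lem:scalar} twice, first to a pair of densities and then to a pair of integrals. It also gives one explicit maximizing sequence that works for all $\alpha$.
\item Section \ref{sec:UQ} deduces the upper and lower robustness bounds (Lemma \ref{lem:UQ}) and the bound over an ambiguity set (Theorem \ref{thm:UQ}).
\end{enumerate}
\ref{app:classes} recovers the versions of \req{eq:goal} in \cite{BDKRW} for unbounded and for Lipschitz test functions.

\section{Background on R\'enyi Divergences and Ambiguity Sets}\label{sec:background}

Throughout, $P$ and $Q$ are arbitrary probability measures on $(\Omega,\mathcal M)$. Let $\nu=P+Q$, and choose densities $p=dP/d\nu$ and $q=dQ/d\nu$ with values in $[0,1]$ and $p+q=1$ everywhere. We extend $\exp$ and $\log$ by continuity and set $x^s=\exp(s\log x)$ for $x\in[0,\infty]$, $s\neq0$. In particular, $0^s=\infty$ when $s<0$.

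\begin{definition}
For $\alpha\in\mathbb R\setminus\{0,1\}$, the R\'enyi divergence of order $\alpha$ is
\begin{equation}\label{eq:Renyi}
R_\alpha(Q\|P)=\frac1\kappa\log\left[\int q^\alpha p^{1-\alpha}d\nu\right],\qquad \kappa\equiv\alpha(\alpha-1).
\end{equation}
\end{definition}

The product $0\cdot\infty$ does not occur in the integrand, because $p$ and $q$ never vanish together. \req{eq:Renyi} is the piecewise definition of \cite{source} written as one formula, as in \cite[Remark 1]{Anantharam}. Indeed, on $\{p=0\}$ the integrand is $0$ if $0<\alpha<1$ and $\infty$ if $\alpha>1$, and this set has positive $\nu$-measure exactly when $Q\not\ll P$. The formula also satisfies $R_\alpha(Q\|P)=R_{1-\alpha}(P\|Q)$, which is the rule that defines negative orders in \cite{source}.

\begin{definition}[\cite{source}]\label{def:U}
Suppose $\Lambda:[0,\infty)\to[0,\infty]$ vanishes at $0$ and is finite near $0$. The ambiguity set $\mathcal U^\Lambda(P)$ consists of the probability measures $Q$ with
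\begin{equation}\label{eq:U}
\alpha(\alpha-1)R_\alpha(Q\|P)\le\Lambda(\alpha-1)\quad\text{for all }\alpha>1.
\end{equation}
\end{definition}

\section{The R\'enyi-Donsker-Varadhan Variational Formula}\label{sec:formula}

Fix $\alpha\in\mathbb R\setminus\{0,1\}$. For $t\in[-\infty,\infty]$, let $[t]_n$ be the point of $[-n,n]$ closest to $t$. For $x,y\ge0$, not both zero, define
\begin{equation}
F_{x,y}(t)=\frac{x\,e^{(\alpha-1)t}}{\alpha-1}-\frac{y\,e^{\alpha t}}{\alpha},\qquad t\in\mathbb R.
\end{equation}
The following lemma is a form of Young's inequality that also locates the constrained maximizer.

\begin{lemma}\label{lem:scalar}
Let $t^*=\log(x/y)\in[-\infty,\infty]$. On $[-n,n]$, the function $F_{x,y}$ is largest at $[t^*]_n$. Moreover,
\begin{equation}\label{eq:scalar}
\sup_{t\in\mathbb R}F_{x,y}(t)=\frac{x^\alpha y^{1-\alpha}}{\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative
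\[
F_{x,y}'(t)=e^{(\alpha-1)t}\,(x-ye^t)
\]
is positive for $t<t^*$ and negative for $t>t^*$. This proves the first claim. If $x,y>0$, then $xe^{(\alpha-1)t^*}=ye^{\alpha t^*}=x^\alpha y^{1-\alpha}$, which gives \req{eq:scalar}. Otherwise $F_{x,y}$ is a single exponential. Both sides of \req{eq:scalar} are then $\infty$ if its coefficient is positive (that is, $y=0$ and $\alpha>1$, or $x=0$ and $\alpha<0$), and both are $0$ if it is negative.
\end{proof}

\begin{theorem}[R\'enyi-Donsker-Varadhan Variational Formula]\label{thm:DV}
For every order $\alpha\in\mathbb R\setminus\{0,1\}$ and all probability measures $P$ and $Q$,
\begin{equation}
R_\alpha(Q\|P)=\sup_{g\in B(\Omega)}\left\{\frac1{\alpha-1}\log\left[\int e^{(\alpha-1)g}dQ\right]-\frac1\alpha\log\left[\int e^{\alpha g}dP\right]\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi(z)=e^{\kappa z}/\kappa$. This function is continuous and strictly increasing on $[-\infty,\infty]$ for either sign of $\kappa$. For $g\in B(\Omega)$, set
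\[
L(g)=\int F_{q,p}(g)\,d\nu.
\]

First apply Lemma \ref{lem:scalar} to the densities $(q,p)$, and let $g_n=[\log(q/p)]_n$. At each point of $\Omega$, the value $F_{q,p}(g_n)$ is the maximum of $F_{q,p}$ over $[-n,n]$. So $L(g)\le L(g_n)$ whenever $|g|\le n$, and the bounded functions $F_{q,p}(g_n)$ increase to $q^\alpha p^{1-\alpha}/\kappa$. By monotone convergence,
\begin{equation}\label{eq:step1}
\sup_{g\in B(\Omega)}L(g)=\lim_{n\to\infty}L(g_n)=\int\frac{q^\alpha p^{1-\alpha}}{\kappa}\,d\nu=\phi\big(R_\alpha(Q\|P)\big).
\end{equation}

Next apply the lemma to the integrals $a=\int e^{(\alpha-1)g}dQ$ and $b=\int e^{\alpha g}dP$, which lie in $(0,\infty)$. For a constant $t$ we have $L(g+t)=F_{a,b}(t)$, so
\begin{equation}\label{eq:step2}
\sup_{t\in\mathbb R}L(g+t)=\frac{a^\alpha b^{1-\alpha}}{\kappa}=\phi\big(J(g)\big).
\end{equation}

Take the supremum over $g$ in \req{eq:step2}. Since $B(\Omega)$ is closed under adding constants, \req{eq:step1} gives $\phi(R_\alpha(Q\|P))=\sup_g\phi(J(g))=\phi(\sup_gJ(g))$. The theorem follows because $\phi$ is injective.
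\end{proof}

\begin{remark}
The proof shows that $L(g_n)\le\phi(J(g_n))\le\phi(R_\alpha(Q\|P))$. Thus $J(g_n)\to R_\alpha(Q\|P)$, whether the limit is finite or not, and the sequence $g_n$ does not depend on $\alpha$. Taking $g=0$ in the theorem also gives $R_\alpha(Q\|P)\ge0$.
\end{remark}

\begin{remark}
After a change of variables, \req{eq:step1} is an instance of the duality for $f$-divergences; see \cite{AH} for a general treatment that allows singular parts. That theory is not needed here, because the maximizers $g_n$ are explicit.
\end{remark}

\section{Robustness Bounds for Risk-Sensitive QoIs}\label{sec:UQ}

We now turn to a measurable QoI $\tau:\Omega\to[0,\infty]$. The choice $\tau=1_A$ gives the probability of an event $A$. The next statement is \cite[Lemma 5.6]{source}, which extends the bounds of \cite{ACD}.

\begin{lemma}\label{lem:UQ}
For $c>1$, with the convention $-\infty+\infty\equiv\infty$,
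\begin{equation}\label{eq:upper}
\log\left[\int\tau\,dQ\right]\le\frac1c\log\left[\int\tau^cdP\right]+\frac1{c-1}R_{c/(c-1)}(Q\|P).
\end{equation}
For $c<1$, $c\neq0$, with the convention $\infty-\infty\equiv-\infty$,
\begin{equation}\label{eq:lower}
\log\left[\int\tau\,dQ\right]\ge\frac1c\log\left[\int\tau^cdP\right]-\frac1{1-c}R_{1/(1-c)}(P\|Q).
\end{equation}
\end{lemma}

\begin{proof}
Each bound is trivial if the divergence in it is infinite, so assume that it is finite. Let $h=\log\tau$, and suppose first that $h$ is bounded. Theorem \ref{thm:DV} with $\alpha=c/(c-1)$ and $g=(c-1)h$ gives \req{eq:upper}, after division by $c-1$. The same theorem with $P$ and $Q$ exchanged, $\alpha=1/(1-c)$ and $g=(1-c)h$ gives \req{eq:lower}, after division by $1-c$.

For general $h:\Omega\to[-\infty,\infty]$, apply this to $[h]_n$ and let $n\to\infty$. For any probability measure $\mu$ and any $s\neq0$,
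\begin{equation}\label{eq:clip}
\int e^{s[h]_n}d\mu\longrightarrow\int e^{sh}d\mu,
\end{equation}
by monotone convergence on $\{sh\ge0\}$ and bounded convergence on its complement. Hence both sides of each inequality converge in $[-\infty,\infty]$ to the stated expressions.
\end{proof}

\begin{theorem}\label{thm:UQ}
Every $Q\in\mathcal U^\Lambda(P)$ and every measurable $\tau:\Omega\to[0,\infty]$ satisfy
\begin{equation}
\log\left[\int\tau\,dQ\right]\le\inf_{c>1}\left\{\frac1c\log\left[\int\tau^cdP\right]+\frac{c-1}{c}\Lambda\big(1/(c-1)\big)\right\},
\end{equation}
with the convention $-\infty+\infty\equiv\infty$.
\end{theorem}

\begin{proof}
For $\alpha=c/(c-1)$, \req{eq:U} reads $\frac1{c-1}R_\alpha(Q\|P)\le\frac{c-1}{c}\Lambda(1/(c-1))$. Insert this in \req{eq:upper} and take the infimum over $c$.
\end{proof}

\begin{remark}
If one wants only Theorem \ref{thm:UQ} and accepts H\"older's inequality, no approximation is needed. When $R_\alpha(Q\|P)<\infty$ for $\alpha=c/(c-1)$, we have $Q\ll P$, and \req{eq:upper} is the logarithm of
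\[
\int\tau\,\frac{dQ}{dP}\,dP\le\|\tau\|_{L^c(P)}\,\|dQ/dP\|_{L^\alpha(P)},
\]
which is valid for $[0,\infty]$-valued $\tau$. This observation is known; see \cite{ACD} and \cite[Theorem 8]{Begin}.
\end{remark}

\appendix
\renewcommand{\thetheorem}{\Alph{section}\arabic{theorem}}

\section{Other Classes of Test Functions}\label{app:classes}

The following strengthening of \req{eq:goal} is \cite[Theorem 3.1]{BDKRW}. For unbounded $g$, we set $J(g)=-\infty$ whenever \req{eq:J} is an indeterminate difference of infinities.

\begin{corollary}
Let $\Gamma$ be a set of measurable real functions on $\Omega$. Then $R_\alpha(Q\|P)=\sup_{g\in\Gamma}J(g)$ under either of these conditions:
\begin{enumerate}
\item $\Gamma$ contains $B(\Omega)$.
\item $\Omega$ is a metric space with its Borel $\sigma$-algebra, and $\Gamma$ contains the bounded Lipschitz functions.
\end{enumerate}
\end{corollary}

\begin{proof}
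If $J(g)$ is not indeterminate, then $J([g]_n)\to J(g)$ by \req{eq:clip}. So $J(g)\le R_\alpha(Q\|P)$ for all measurable $g$, and the first case follows from Theorem \ref{thm:DV}.

For the second, recall that the bounded Lipschitz functions are dense in $L^1(\nu)$ for any finite Borel measure $\nu$ on a metric space. Given a measurable $g$ with $|g|\le n$, choose Lipschitz functions $h_k\to g$ $\nu$-a.e. Then $[h_k]_n\in\Gamma$, and $J([h_k]_n)\to J(g)$ as $k\to\infty$ by bounded convergence. Theorem \ref{thm:DV} again gives the claim.
\end{proof}

\end{document}
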